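# On Sharp Noise Thresholds for Binary Classification in Ill-Posed Problems, with a Free Boundary in Magnetic Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A device consists of $N$ cells, each working or not, and is observed through a linear operator at noise level $\delta$. We ask which cells can be classified. The labels are independent, with entropy $h$. The nominal currents are known and are drawn uniformly from an interval of length $\eta$. For every operator whose numerical rank $m$ satisfies $m\log(N/\eta)=o(N)$, the answer is governed by the sets which minimize a log-determinant minus $h$ times cardinality. Nearly all cells outside a minimizer for slightly larger $h$ can be classified. On nearly all cells inside a minimizer for slightly smaller $h$, no method improves on guessing.

We solve this problem asymptotically for planar magnetic tomography with wires at known, independent, uniform positions, $\delta=e^{-\tau\sqrt N}$ and $\log(1/\eta)=o(\sqrt N)$. For all but countably many $\tau$, the unclassifiable region is given by a *Bernoulli free boundary problem*. It shrinks as $\tau$ grows and disappears by a jump at a threshold given by an isocapacitary constant. Beyond the threshold all labels can be recovered. For current elements in a three-dimensional ball, observed on a concentric sphere, we obtain the region and the threshold in closed form.

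Finally, in the planar problem we find the exact exponential rate of the distance from a typical pattern to its nearest neighbour in the data space. Fisher's linear discriminant remains uninformative for nearly all cells as long as $\log(1/\delta)=o(N)$. The classifiers which attain our thresholds use exhaustive search.

## 1. Introduction

Magnetic tomography inspects a fuel cell in operation by measuring the magnetic field around it [9]. For quality control it is enough to decide, for each small piece of the device, whether that piece works. Lowery, Potthast, Vahdati and Holderbaum [15] studied this task as classification under a compact operator. They showed that the distance between the images of two half-space classes degenerates under refinement, and they examined the instability of Fisher's linear discriminant. Their results do not say how accurate the data must be, which pieces can be classified at a given accuracy, or whether classification is easier than reconstruction. We answer these questions for a model in which each piece is either on or off.

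Entropy arguments give lower bounds for the exponential instability of many inverse problems [6], [11], [16], and for the growth of stability constants with the number of pixels [20]. The loss of resolution with depth has been quantified for small inclusions in impedance tomography [1], [8]. Optimal tests for a single linear feature are studied in [12]. Binary priors can restore uniqueness, and some stability, from very few data [13], [22]. We are not aware of an earlier exact noise threshold for binary unknowns in an exponentially ill-posed problem, or of a description of the region in which they can be recovered.

The closest results come from information theory. Motahari and Khandani [17] find the undecodable users of a multiple access channel with long random codes by submodular minimization. Our discrete functional is the analogue of theirs, although we have no code and only one measurement. That generic real gains separate discrete signals is the idea behind real interference alignment [18]. Reeves, Xu and Zadik [19] prove an all-or-nothing transition for Gaussian random matrices. In their model the coordinates are exchangeable, so there is no geometry.

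This work has three aims. *First*, we prove a non-asymptotic all-or-nothing theorem for an arbitrary deterministic operator (Theorem 2.2). Its error term is small when the numerical rank is small. Severe ill-posedness is thus what makes an exact answer possible.

*Second*, we compute the limit for magnetic tomography (Theorem 4.2). Consider $N$ wires placed at random in a plane region $\Omega$, with normalized area $\mu$, and measure their field on a smooth curve $\partial G$ around it. Let the noise level be $e^{-\tau\sqrt N}$. For all but countably many $\tau$, the unclassifiable wires are, up to $o(N)$ exceptions, those in the set $\{u\ge1\}$, where $u\in H_0^1(G)$ minimizes

$$\frac{\tau^2}{2\pi}\int_G|\nabla u|^2\,dx-h\,\mu(\{u\ge1\}).$$

This set disappears by a jump at

$$\tau_*(h)=\Big(2\pi h\,\sup_K\frac{\mu(K)}{\operatorname{Cap}(K)}\Big)^{1/2},$$

where $\operatorname{Cap}$ is the condenser capacity relative to $G$. We also solve the three-dimensional problem for a concentric ball.

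*Third*, we quantify the stable separability of [15] in the planar model (Theorem 5.1). For most patterns, the field is at distance $\exp(-(\tau_*(\log2)+o(1))\sqrt N)$ from the nearest other field. Linear discriminants, and the reconstruction of real amplitudes, need accuracy $e^{-\mathrm{const}\cdot N}$ (Lemma 5.3). Classification is therefore much more stable than reconstruction, but only for nonlinear classifiers.

The model is idealized. The positions and nominal currents are known exactly, and the currents are generic. The limit theorems use random positions and do not cover a regular grid. We make no claim about efficient algorithms.

Section 2 contains the general theorem, and Section 3 describes the two magnetic models. In Section 4 we identify the unclassifiable region. Section 5 treats separation distances and linear discriminants, and ends with explicit examples.

## 2. Binary Classification and Ill-Posedness

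Let $Y$ be a real Hilbert space and $w_1,\dots,w_N\in Y$, $N\ge2$. The vector $w_i$ is the signal of a unit current in cell $i$. The data are

$$y=H(b)+\delta\xi,\qquad H(b):=\sum_{i=1}^Nc_ib_iw_i. \tag{2.1}$$

**DEFINITION 2.1** *The labels $b_i\in\{0,1\}$ equal $1$ with probability $p\in(0,1)$. The nominal currents $c_i$ are uniform on $[1,1+\eta]$, where $0<\eta\le1$, and $\xi$ is Gaussian white noise on $Y$. All of these are independent. A classifier is a measurable map $(y,c)\mapsto\hat b\in\{0,1\}^N$, which may depend on the $w_i$, $\delta$, $\eta$ and $p$.*

Only finitely many coordinates of $\xi$ matter, so we may regard it as a standard Gaussian vector. Logarithms are natural, $I(\cdot\,;\cdot)$ denotes mutual information, and $h=-p\log p-(1-p)\log(1-p)$.

We call $m\in\{1,\dots,N\}$ a *numerical rank* if some subspace $Y_0$ of dimension at most $m$ satisfies $\operatorname{dist}(w_i,Y_0)\le\delta/N$ for all $i$. We put

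$$\Lambda:=m\log(2N/\eta),\qquad \mathcal E:=\sqrt{N\Lambda}.$$

For $S\subset\{1,\dots,N\}$ we define

$$A_S:=\delta^{-2}\sum_{i\in S}w_i\otimes w_i,\qquad J(S):=\tfrac12\log\det(\mathrm{Id}+A_S),\qquad F_h(S):=J(S)-h|S|. \tag{2.2}$$

Thus $F_h(S)$ compares the information which the data can carry about $S$ with the information needed to describe its labels.

### 2.1. General Results on the Classifiable Set

**THEOREM 2.2** *Let $0<\kappa<1$, and let $S_\pm$ minimize $F_{(1\pm\kappa)h}$. Then $S_-\subset S_+$, and the following hold with a constant $C$ depending only on $p$.*

*(a) There is a classifier which, with probability at least $1-3e^{-\Lambda}$, misclassifies at most $C\mathcal E/\kappa$ cells outside $S_+$. This remains true if $\delta\xi$ is replaced by an arbitrary error of norm at most $\delta$.*

*(b) We have*

$$\sum_{i\in S_-}I(b_i;y\mid c)\le C\mathcal E/\kappa .$$

*For every $i$, every classifier satisfies $\mathbb P(\hat b_i\ne b_i)\ge\min(p,1-p)-\sqrt{I(b_i;y\mid c)/2}$.*

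Some genericity is necessary. If all $w_i$ coincide and all $c_i=1$, the data reveal only the number of working cells, however small $\delta$ is.

We begin with three elementary facts. First, for $T$ disjoint from $S$,

$$J(S\cup T)-J(S)=\tfrac12\log\det\big(\mathrm{Id}+A_T^{1/2}(\mathrm{Id}+A_S)^{-1}A_T^{1/2}\big)$$

decreases as $S$ grows. Hence $J$ and $F_h$ are submodular. If $S'$ minimizes $F_{h'}$ and $h'<h$, then for every $U$

$$F_h(U)-F_h(U\cup S')\ \ge\ F_h(U\cap S')-F_h(S')\ \ge\ (h-h')|S'\setminus U|. \tag{2.3}$$

Taking for $U$ a minimizer of $F_h$ shows that minimizers are nested. In particular $S_-\subset S_+$.

Second, let $P$ be the orthogonal projection onto $Y_0$, and let $\lambda_j$ denote eigenvalues in decreasing order. Then $\sum_{j>m}\lambda_j(A_S)\le\operatorname{tr}(\mathrm{Id}-P)A_S\le1$. If positive trace class operators $A,B$ satisfy $\sum_{j>m}\lambda_j(A)\le1$ and $1+\lambda_j(A)\le t(1+\lambda_j(B))$ for all $j$, with $t\ge1$, then

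$$\log\det(\mathrm{Id}+A)\le\log\det(\mathrm{Id}+B)+m\log t+1. \tag{2.4}$$

Third, put $v_i:=Pw_i/\delta$ and $J_0(S):=\frac12\log\det(\mathrm{Id}+\sum_{i\in S}v_i\otimes v_i)$. The Gram matrices of the $w_i/\delta$ and of the $v_i$ differ by a positive matrix of trace at most one. Therefore

$$J(S)-1\le J_0(S)\le J(S). \tag{2.5}$$

The difference of two patterns can have any of $2^N$ supports, which is too many for a union bound. The next lemma places them in only $e^\Lambda$ sets. Describing a set by a small subset in this way goes back to Kleitman and Winston [10]. Here the subset is one of maximal volume.

**LEMMA 2.3** *Consider any family of at most $N$ vectors $v_i\in\mathbb R^m$, $m\le N$, with $J_0$ defined as above. There is a collection $\mathcal U$ of at most $(2N)^m$ index sets with the following property. Every index set $T$ is contained in some $U=U(T)\in\mathcal U$ such that, for all $\sigma\in\{0,\pm1\}^N$ with support $T$ and all $0<t\le1$,*

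$$\mathbb E_c\exp\Big(-\frac{t^2}2\Big\|\sum_ic_i\sigma_iv_i\Big\|^2\Big)\le\Big(\frac{7N}{t\eta}\Big)^me^{-J_0(U)}. \tag{2.6}$$

*Proof.* Let $\operatorname{vol}(T_0)$ be the square root of the Gram determinant of $(v_j)_{j\in T_0}$, with $\operatorname{vol}(\emptyset)=1$. Choose $T_0\subset T$ of maximal volume. Its vectors are independent, so $|T_0|\le m$. Let $U$ consist of all indices $i$ for which

$$v_i=\sum_{j\in T_0}a_jv_j+r,\qquad |a_j|\le1,\quad \|r\|\le1,\quad r\perp v_j\ \ (j\in T_0).$$

Exchanging $j\in T_0$ for $i$ multiplies the volume by at least $|a_j|$, and adjoining $i$ multiplies it by $\|r\|$. Maximality therefore gives $T\subset U$. The set $U$ depends only on $T_0$, so there are at most $(N+1)^m$ such sets.

For $i\in U$, the Cauchy–Schwarz inequality gives $v_i\otimes v_i\le(m+1)(\mathrm{Id}+\sum_{j\in T_0}v_j\otimes v_j)$. Hence

$$e^{2J_0(U)}\le(3N^2)^me^{2J_0(T_0)}=(3N^2)^m\sum_{T'\subset T_0}\operatorname{vol}(T')^2\le(6N^2)^m\operatorname{vol}(T_0)^2.$$

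Now fix $c_i$ for $i\notin T_0$. The remaining currents have density at most $\eta^{-|T_0|}$. Integrating over all of $\mathbb R^{T_0}$ bounds the left side of (2.6) by $(\sqrt{2\pi}/(t\eta))^{|T_0|}/\operatorname{vol}(T_0)$. Since $\sqrt{12\pi}<7$, the lemma follows. □

In proving Theorem 2.2 we may assume $\Lambda\le N$, since otherwise its bounds by $C\mathcal E/\kappa$ are trivial. We write $\iota(1)=-\log p$, $\iota(0)=-\log(1-p)$ and $\iota_*=\max(\iota(0),\iota(1))$. Note that $\mathbb E\,\iota(b_i)=h$.

### 2.2. Classification outside the Minimizer

*Proof of Theorem 2.2(a).* We treat the cells of $S:=S_+$ as noise. Put $M=\mathrm{Id}+\sum_{i\in S}v_i\otimes v_i$ and $\tilde v_i=M^{-1/2}v_i$ for $i\notin S$. Then

$$\tilde y:=\delta^{-1}M^{-1/2}Py=\sum_{i\notin S}c_ib_i\tilde v_i+n,\qquad\|n\|\le2\sqrt N+\|P\xi\|.$$

By Gaussian concentration, $\|n\|\le5\sqrt N$ with probability at least $1-e^{-2N}\ge 1-e^{-\Lambda}$. This bound always holds for an error of norm at most $\delta$.

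Let $\tilde J_0$ and $\mathcal U$ be given by Lemma 2.3 for the vectors $\tilde v_i$. By (2.5) and the minimality of $S$,

$$\tilde J_0(U)=J_0(S\cup U)-J_0(S)\ge(1+\kappa)h|U|-1,\qquad U\in\mathcal U. \tag{2.7}$$

Call a pattern $b'$ on the complement of $S$ *typical* if $\sum_{i\in U}\iota(b_i')\le h|U|+\iota_*\mathcal E$ for all $U\in\mathcal U$. By Hoeffding's inequality the true pattern is typical with probability at least $1-e^{-\Lambda}$. The classifier returns a typical $b'$ with

$$\Big\|\tilde y-\sum_{i\notin S}c_ib_i'\tilde v_i\Big\|\le5\sqrt N,$$

if there is one. On the two events above such a pattern exists, and $\sigma=b'-b$ satisfies $\|\sum c_i\sigma_i\tilde v_i\|\le10\sqrt N$.

Fix $b$ and $b'$, and let $U=U(\operatorname{supp}\sigma)$. By Markov's inequality and (2.6) with $t=N^{-1/2}$, the last inequality has probability at most $\exp(50+3\Lambda-\tilde J_0(U))$ with respect to $c$. At most $\exp(h|U|+\iota_*\mathcal E)$ typical patterns agree with $b$ outside $U$, because the restriction of each to $U$ has probability at least the reciprocal of this number.

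By (2.7), the probability that the inequality holds for some typical $b'$ with $|U|\ge k$ is therefore at most

$$\exp(51+4\Lambda+\iota_*\mathcal E-\kappa hk).$$

For $k=C\mathcal E/\kappa$ this is at most $e^{-\Lambda}$. The number of errors is at most $|U|$, which proves (a). □

### 2.3. Impossibility inside the Minimizer

We show that revealing a small random part of $S_-$ hardly changes the information which the data give about the other cells. This is related to the area theorem arguments in [19].

*Proof of Theorem 2.2(b).* For any $S$, the chain rule gives $I(b;y\mid c)\le h(N-|S|)+I(b_S;y\mid b_{S^c},c)$. Given $c$, each $c_ib_i$ has variance at most one. Since Gaussian vectors maximize entropy for a given covariance, the last term is at most $J(S)$. Thus

$$I(b;y\mid c)\le hN+\min F_h. \tag{2.8}$$

For a lower bound, let $X$ take finitely many values in $\mathbb R^m$, and let $X'$ be an independent copy. Write the differential entropy of $X+\xi$ as an expectation, and apply Jensen's inequality to the average over $\xi$. This gives

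$$I(X;X+\xi)\ge-\mathbb E\log\mathbb E'\exp\big(-\tfrac14\|X-X'\|^2\big)-m. \tag{2.9}$$

Fix an index set $Z$ and apply (2.9) to $X=\sum_{i\notin Z}c_ib_iv_i$. Move the average over $c$ inside the logarithm, again by Jensen's inequality. Then use Lemma 2.3 for $v_1,\dots,v_N$ with $t^2=1/2$. An independent copy of $b$ agrees with $b$ outside $U\cup Z$ with probability $\exp(-\sum_{i\notin U\cup Z}\iota(b_i))$. Since $|\mathcal U|\le e^\Lambda$, we obtain

$$I(b_{Z^c};y\mid b_Z,c)\ge\mathbb E_b\min_{U\in\mathcal U}\Big[J(U)+\sum_{i\notin U\cup Z}\iota(b_i)\Big]-C\Lambda. \tag{2.10}$$

Now let $Z$ contain each element of $S_-$ independently with probability $\kappa$. The sum in (2.10) consists of independent terms in $[0,\iota_*]$, and its mean is $h(N-|U|)-\kappa h|S_-\setminus U|$. By the sub-Gaussian maximal inequality, replacing all these sums by their means costs at most $\iota_*\mathcal E$ in expectation. By (2.3),

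$$F_h(U)-\kappa h|S_-\setminus U|\ge\min F_h\qquad\text{for all }U.$$

Hence the average of (2.10) over $Z$ is at least $hN+\min F_h-C\mathcal E$. Subtracting this from (2.8) gives $\mathbb E_ZI(b_Z;y\mid c)\le C\mathcal E$.

The labels are independent, so $I(b_Z;y\mid c)\ge\sum_{i\in Z}I(b_i;y\mid c)$. Averaging over $Z$ proves the first claim. The second is Pinsker's inequality, applied to the joint law of $b_i$ and $(y,c)$ and to the product of its marginals. □

## 3. Static Magnetic Tomography

The device occupies a nonempty open set $\Omega$ with $\overline\Omega\subset G\subset\mathbb R^d$. The field is measured on $\partial G$, so that $Y=L^2(\partial G;\mathbb R^d)$. We consider two models.

*The planar model* ($d=2$). Here $G$ is bounded and simply connected, with smooth boundary. The cells are long straight wires perpendicular to the plane. A unit current through $x$ has the field

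$$w_x(z)=\frac{(z-x)^\perp}{2\pi|z-x|^2}.$$

*The spatial model* ($d=3$). Here $G$ is the unit ball and $\Omega=B_R$ is the concentric ball of radius $R<1$. The cells are current elements with direction $e_3$, and the Biot–Savart law gives

$$w_x(z)=\nabla_z\times\frac{e_3}{4\pi|z-x|}.$$

The conductors which close the circuits are not modelled.

Let $\mu$ be normalized Lebesgue measure on $\Omega$. In both models $w_i=w_{x_i}$, where the positions $x_1,\dots,x_N$ are independent with law $\mu$, independent of $(b,c,\xi)$, and known to the classifier. We write $S_K:=\{i:x_i\in K\}$. Unless stated otherwise, $p$ and $\tau>0$ are fixed, $N\to\infty$, and

$$\delta=e^{-L},\qquad L=\tau N^{1/d},\qquad\log(1/\eta)=o(N^{1/d}). \tag{3.1}$$

For example, the nominal currents may differ from each other by as little as any fixed negative power of $N$.

It is convenient to replace the fields by their multipole coefficients. Let $\chi$ map the planar domain $G$ conformally onto the unit disc, and let $Y_{\ell n}$ be the real orthonormal spherical harmonics. We put

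$$\hat w_x:=(\chi(x)^k)_{k\ge0}\quad(d=2),\qquad\hat w_x:=\big(|x|^\ell Y_{\ell n}(x/|x|)\big)_{\ell\ge0,\,|n|\le\ell}\quad(d=3). \tag{3.2}$$

For $d=2$ we regard complex $\ell^2$ as a real Hilbert space. Then $\langle\hat w_x,\psi\rangle=\operatorname{Re}f(\chi(x))$, where $f$ is the function in the Hardy space $H^2$ with coefficients $\overline{\psi_k}$. In both models the functions $x\mapsto\langle\hat w_x,\psi\rangle$, $\|\psi\|\le1$, are harmonic in $G$ and uniformly bounded on compact subsets.

**LEMMA 3.1** *For real coefficients $a_i$, the norms of $\sum a_iw_{x_i}$ and $\sum a_i\hat w_{x_i}$ are equivalent, with constants depending only on $G$. For any $\delta\le1$, both families have numerical rank $m\le C\log^{d-1}(N/\delta)$. Replacing $w$ by $\hat w$ changes $J$ by $O(m)$, uniformly in $S$.*

*Proof.* In the plane, the two components of $w_x(z)$ are the imaginary and real parts of $1/(2\pi(z-x))$. The Cauchy integral maps $L^2(\partial G)$ boundedly onto the Hardy space of $G$, and reproduces its elements. By duality, $\|\sum a_iw_{x_i}\|$ is equivalent to the norm of the functional $f\mapsto\sum a_if(x_i)$ on that space. Composition with $\chi$ identifies the space with $H^2$ up to equivalent norms, since $|\chi'|$ is bounded above and below. On $H^2$ the functional has norm $\|\sum a_i\hat w_{x_i}\|$.

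In space, the field is $\nabla V\times e_3$, where $V(z)=\sum a_i/(4\pi|z-x_i|)$. Let $(\alpha_{\ell n})=\sum a_i\hat w_{x_i}$. The multipole expansion and the standard formula for $\partial_3(|z|^{-\ell-1}Y_{\ell n})$ give, on the unit sphere,

$$\|\nabla V\|^2=\sum\frac{\ell+1}{2\ell+1}\alpha_{\ell n}^2,\qquad\|\partial_3V\|^2=\sum\frac{(\ell+1)^2-n^2}{(2\ell+1)(2\ell+3)}\alpha_{\ell n}^2\le\tfrac12\|\nabla V\|^2.$$

The equivalence follows from $|\nabla V\times e_3|^2=|\nabla V|^2-(\partial_3V)^2$.

Truncating (3.2) at degree $k$ leaves $O(k^{d-1})$ coordinates. The error decays geometrically in $k$, uniformly on compact subsets of $G$. This bounds the numerical rank for $\hat w$. To transfer the bound to $w$, project the approximating subspace onto the span of the $\hat w_{x_i}$ and apply the bounded map $\hat w_{x_i}\mapsto w_{x_i}$. The last claim follows from (2.4), applied to the two Gram matrices. □

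Under (3.1) we therefore have $m=O(L^{d-1})$, and we take $m\ge L^{d-1}$. Then $\Lambda\to\infty$, while $\Lambda$ and $\mathcal E$ are $o(N)$.

## 4. Classification for Magnetic Tomography

We now find the limit of the minimizers of $F_h$. In the definitions and auxiliary results of this section, $h$ may be any positive number.

### 4.1. The unclassifiable core

In the *planar model*, put

$$\mathcal F(u):=\frac{\tau^2}{2\pi}\int_G|\nabla u|^2dx-h\,\mu(\{u\ge1\}),\qquad F_*:=\min_{u\in H_0^1(G)}\mathcal F(u). \tag{4.1}$$

The minimum exists by weak compactness, since $\mu(\{u\ge1\})$ is upper semicontinuous under convergence almost everywhere. A *core* is a set $\Omega\cap\{u\ge1\}$ for a minimizer $u$.

In terms of $1-u$, this is the Alt–Caffarelli functional [2]. Its free boundary condition in $\Omega$ is Bernoulli's condition $|\nabla u|=\tau^{-1}(2\pi h/|\Omega|)^{1/2}$. We shall not need any regularity theory.

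For compact $K\subset G$, let $\operatorname{Cap}(K)$ be the infimum of $\int|\nabla u|^2$ over $u\in C_c^\infty(G)$ with $u\ge1$ on $K$. We define

$$\tau_*(h)^2:=2\pi h\sup\Big\{\frac{\mu(K)}{\operatorname{Cap}(K)}:K\subset\overline\Omega\text{ compact},\ \mu(K)>0\Big\}. \tag{4.2}$$

This is finite by Poincaré's inequality. A threshold of this type for the interior Bernoulli problem is studied in [4].

In the *spatial model*, put

$$\Psi(r):=\frac{\tau^3}{3\log^2(1/r)}-h\Big(\frac rR\Big)^3,\qquad\Psi(0):=0,\qquad F_*:=\min_{[0,R]}\Psi. \tag{4.3}$$

A *core* is a ball $B_r$ for a minimizer $r$, with $B_0=\emptyset$. We define $\tau_*(h)^3:=3hR^{-3}\max_{0<r\le R}r^3\log^2(1/r)$.

In either model we call $\tau$ *regular* if the core is unique up to null sets, and then denote it by $D=D_\tau$.

**LEMMA 4.1** *In the planar model, cores decrease as $\tau$ increases, and all but countably many $\tau$ are regular. For $\tau>\tau_*$ the core is empty. For $\tau<\tau_*$ we have $F_*<0$, and every core has measure at least $C^{-1}\tau^4/h^2$, where $C=C(G,\Omega)$. In the spatial model every $\tau\ne\tau_*$ is regular, and the core is empty for $\tau>\tau_*$ and nonempty for $\tau<\tau_*$.*

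*Proof.* Let $u,u'$ be minimizers for $\tau<\tau'$, with cores $D,D'$. Compare $u$ with $\max(u,u')$ and $u'$ with $\min(u,u')$. The sum of the Dirichlet integrals is unchanged, so we obtain $(\tau^{-2}-\tau'^{-2})\mu(D'\setminus D)\le0$. Thus cores decrease. For any selection of cores, their measure is a monotone function of $\tau$, and it jumps at every irregular $\tau$. Hence there are only countably many of these.

Given $u\in H_0^1(G)$ and $\epsilon>0$, there is a compact $K\subset\overline\Omega$ with

$$\mu(K)\ge\mu(\{u\ge1\})-\epsilon,\qquad\operatorname{Cap}(K)\le\int_G|\nabla u|^2+\epsilon. \tag{4.4}$$

Indeed, take $K=\overline\Omega\cap\{\tilde u\ge1-\epsilon_1\}$, with $\epsilon_1$ small and $\tilde u\in C_c^\infty(G)$ close to $u$. It follows that $\mathcal F(u)\ge\frac{\tau^2-\tau_*^2}{2\pi}\int|\nabla u|^2$. So $u=0$ is the only minimizer for $\tau>\tau_*$.

For $\tau<\tau_*$, (4.2) gives $F_*<0$, so $\mu(D)>0$. The Sobolev inequality yields

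$$\mu(D)^{1/2}\le C\|u\|_{L^4}^2\le C\int|\nabla u|^2\le Ch\,\mu(D)/\tau^2,$$

which is the stated lower bound.

In the spatial model, $\Psi'(r)$ has the sign of $2\tau^3R^3/(9h)-(r\log(1/r))^3$. Hence $\Psi$ has at most one local minimizer in $(0,R]$. The minimum of $\Psi$ is negative exactly when $\tau<\tau_*$, and $\Psi>0$ on $(0,R]$ when $\tau>\tau_*$. □

We can now state the main result.

**THEOREM 4.2** *Consider either model of Section 3 with the scaling (3.1), and let $\tau$ be regular for $h=h(p)$.*

*(a) There is a classifier whose expected number of errors among the cells outside $D_\tau$ is $o(N)$.*

*(b) Every classifier makes at least $(\min(p,1-p)\,\mu(D_\tau)-o(1))N$ errors in expectation among the cells in $D_\tau$, with $o(1)$ independent of the classifier.*

*In particular, the least expected proportion of misclassified cells converges to $\min(p,1-p)\,\mu(D_\tau)$.*

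The bound in (b) is attained by ignoring the data. By Lemma 4.1, in the planar model a positive proportion of the cells becomes classifiable all at once at $\tau_*$, whatever the geometry. The same happens in the ball, see Section 5.3.

### 4.2. From cells to sets

Errors of order $o(N)$ in $J$ will not matter, so in the rest of this section we compute $J$ with $\hat w$. Fix a compact neighbourhood $\Omega'\subset G$ of $\overline\Omega$. For measurable $K\subset\Omega'$ put

$$\mathcal J(K):=\tfrac12\log\det\Big(\mathrm{Id}+\delta^{-2}\int_K\hat w_x\otimes\hat w_x\,dx\Big).$$

By the truncation in Lemma 3.1, the operator in the integral term satisfies the tail condition in (2.4), with $m=O(L^{d-1})$.

We use two classical results. The first is the Brudnyi–Ganzburg inequality [3]. If $Q\subset\mathbb R^d$ is a convex body, $E\subset Q$ has positive measure and $g$ is a polynomial of degree at most $k$, then

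$$\sup_Q|g|\le(4d|Q|/|E|)^k\sup_E|g|. \tag{4.5}$$

The second is the Vapnik–Chervonenkis theorem [5]. For a class of sets of VC dimension $V$,

$$\mathbb E\sup_E\big||S_E|/N-\mu(E)\big|\le C\sqrt{V/N}. \tag{4.6}$$

The sets $\{|g|\le t\}$, with $t\ge0$ and $g$ in a space of dimension $n$, form a class of VC dimension $O(n)$.

**LEMMA 4.3** *For every $\epsilon\in(0,1)$ there is a finite collection $\mathcal K$ of finite unions of closed cubes in $\Omega'$, independent of $N$, with the following property. With probability tending to one, every index set $S$ admits $K\in\mathcal K$ such that*

$$|S\setminus S_K|\le\epsilon N,\qquad J(S)\ge\mathcal J(K)-\epsilon N.$$

*Proof.* Tile $\mathbb R^d$ by cubes of small side $r$, and keep those which meet $\Omega$. They lie in $\Omega'$, so there are at most $|\Omega'|r^{-d}$ of them. Let $\mathcal K$ consist of all their unions, including the empty one. Put $\theta=\epsilon/|\Omega'|$. Given $S$, let $K$ be the union of the cubes which contain at least $\theta r^dN$ of the points $x_i$, $i\in S$. Then $|S\setminus S_K|\le\epsilon N$.

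Let $Q$ be one of the cubes of $K$, and let $g(x)=\langle\hat w_x,\psi\rangle$ with $\|\psi\|=1$. The Taylor polynomial $g_k$ of degree $k$ at the centre of $Q$ is harmonic. By the derivative estimates for harmonic functions, $|g-g_k|\le C(C_1r)^k$ on $Q$, with constants independent of $r$, $k$ and $\psi$. We choose

$$k=\big\lceil L/\log(1/(C_1r))\big\rceil,$$

so that $|g-g_k|\le C\delta$ on $Q$.

Harmonic polynomials of degree at most $k$ form a space of dimension $O(k^{d-1})=o(N)$. By (4.6), with probability tending to one, the empirical and true measures of all their sublevel sets in all our cubes differ by at most $\theta r^d/2$. We work on this event.

Let $t$ be the maximum of $|g_k(x_i)|$ over $i\in S\cap S_Q$. The set $E=Q\cap\{|g_k|\le t\}$ then has $\mu(E)\ge\theta r^d/2$. By (4.5), $\sup_Q|g_k|\le B^kt$, where $B=8d/(\theta|\Omega|)$ does not depend on $r$. Summing over the cubes of $K$ gives

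$$\delta^2+\int_Kg^2dx\le CB^{2k}\Big(\delta^2+\sum_{i\in S}g(x_i)^2\Big)$$

for all unit vectors $\psi$. By the min-max principle and (2.4),

$$\mathcal J(K)-J(S)\le m(k\log B+C)+1\le\frac{CN\log B}{\log(1/(C_1r))}+o(N).$$

For $r$ sufficiently small and $N$ large this is at most $\epsilon N$. □

The remaining analytic input is the following lemma, which we prove separately for the two models.

**LEMMA 4.4** *(a) For all $\tau$ and $\epsilon>0$ we have $\min F_h\le(F_*+\epsilon)N$ with probability tending to one.*

*(b) Let $\tau$ be regular and $\epsilon>0$. There is $a\in(0,1]$ such that every finite union $K$ of closed cubes in $\Omega'$ satisfies*

$$\liminf_{N\to\infty}\big(\mathcal J(K)/N-h\mu(K)\big)\ge F_*+a\big(\mu(K\triangle D)-\epsilon\big). \tag{4.7}$$

### 4.3. The planar model

The link between capacity and the approximation of analytic functions is classical [7]. We need two facts about the hyperbolic transfinite diameter and Chebyshev constant [21], [23]. Let $K\subset G$ be compact with $\gamma:=\operatorname{Cap}(K)/2\pi>0$, and write $[\zeta,\zeta']=|\zeta-\zeta'|/|1-\bar\zeta\zeta'|$. There are Blaschke products $\mathcal B_k$ of degree $k$, and for each $k\ge2$ points $\zeta_1,\dots,\zeta_k\in\chi(K)$, such that

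$$\max_{\chi(K)}|\mathcal B_k|\le e^{-k/\gamma+o(k)},\qquad\prod_{i<j}[\zeta_i,\zeta_j]^2\ge e^{-k^2/\gamma}. \tag{4.8}$$

We also use Cauchy's determinant formula, which gives

$$\det\Big(\frac1{1-\zeta_i\bar\zeta_j}\Big)_{i,j}=\prod_i\frac1{1-|\zeta_i|^2}\prod_{i<j}[\zeta_i,\zeta_j]^2\ \ge\ \prod_{i<j}[\zeta_i,\zeta_j]^2. \tag{4.9}$$

*Proof of Lemma 4.4 for $d=2$.* (a) Let $K\subset\overline\Omega$ be compact with $\mu(K)>0$. The subspace $\mathcal B_kH^2$ has real codimension $2k$. Its unit vectors are bounded by $Ce^{-k/\gamma+o(k)}$ on $\chi(K)$. Hence the eigenvalues of $A_{S_K}$ with indices $2k+1$ and $2k+2$ are at most $CNe^{2L-2k/\gamma+o(k)}$. It follows that

$$J(S_K)\le\sum_{k\ge0}2(L-k/\gamma)_++o(L^2)=\Big(\frac{\tau^2}{2\pi}\operatorname{Cap}(K)+o(1)\Big)N.$$

Now (a) follows from (4.4) and the law of large numbers. If $F_*=0$, it suffices to take $S=\emptyset$.

(b) Let $K'$ be a compact subset of the interior of $K$, with $\gamma=\operatorname{Cap}(K')/2\pi>0$. Put $k=\lfloor\gamma L\rfloor$, and choose $\zeta_1,\dots,\zeta_k\in\chi(K')$ as in (4.8). Define $M:H^2\to\mathbb C^k$ by $Mf=(f'(\zeta_i))_i$. In the sense of Hermitian matrices,

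$$MM^*=\Big(\sum_{n\ge1}n^2(\zeta_i\bar\zeta_j)^{n-1}\Big)_{i,j}\ \ge\ \Big(\frac1{1-\zeta_i\bar\zeta_j}\Big)_{i,j}.$$

Thus $\det MM^*\ge e^{-k^2/\gamma}$ by (4.8) and (4.9).

For $g=\operatorname{Re}f\circ\chi$ we have $|\nabla g|=|f'\circ\chi|\,|\chi'|$. The interior gradient estimate therefore gives $\|Mf\|^2\le Ck\int_Kg^2$. Each eigenvalue of $MM^*$ occurs twice when $M^*M$ is regarded as a real operator. Consequently

$$\mathcal J(K)\ge\log\det\frac{MM^*}{Ck\delta^2}\ge2kL-\frac{k^2}\gamma-k\log(Ck)=\gamma L^2-o(L^2).$$

Exhaust the interior of $K$ by sets $K'$, and take a weak limit of almost optimal test functions for $\operatorname{Cap}(K')$. We obtain $u_K\in H_0^1(G)$ with $u_K\ge1$ almost everywhere on $K$ and

$$\liminf_{N\to\infty}\big(\mathcal J(K)/N-h\mu(K)\big)\ge\mathcal F(u_K)+h\,\mu(\{u_K\ge1\}\setminus K)\ge F_*. \tag{4.10}$$

For $K=\emptyset$ we take $u_K=0$.

Suppose that (4.7) fails for every $a$. Then there are sets $K_n$ with $\mu(K_n\triangle D)>\epsilon$ for which the middle term of (4.10) tends to $F_*$. The functions $u_n=u_{K_n}$ form a minimizing sequence. A subsequence converges weakly and almost everywhere to a minimizer, whose core is $D$.

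Convergence almost everywhere gives $\mu(\{u_n\ge1\}\setminus D)\to0$. Convergence of $\mathcal F(u_n)$ then forces $\mu(\{u_n\ge1\})\to\mu(D)$. Also $\mu(\{u_n\ge1\}\setminus K_n)\to0$. Hence $\mu(K_n\triangle D)\to0$, a contradiction. □

### 4.4. The spatial model

Here we have no formula for the limit of $\mathcal J(K)/N$ for general $K$. Instead we use submodularity to reduce to radial sets.

*Proof of Lemma 4.4 for $d=3$.* (a) For $0<r\le R$, Hadamard's determinant inequality gives

$$J(S_{B_r})\le\frac12\sum_{\ell\ge0}(2\ell+1)\log\big(1+N(2\ell+1)r^{2\ell}e^{2L}\big)=\frac{L^3}{3\log^2(1/r)}+o(L^3).$$

Together with the law of large numbers and $F_h(\emptyset)=0$, this proves (a).

(b) Put $\mathcal G(E)=\mathcal J(E)/N-h\mu(E)$. Since $\mathcal G(K)\ge\mathcal G(K\cap\Omega)$, it is enough to consider measurable subsets of $\Omega$. The continuous function $\Psi$ has a unique minimizer. So there is $a\in(0,\min(h,1)]$ with

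$$\Psi(r)\ge F_*+a\big(\mu(B_r\triangle D)-\epsilon/2\big),\qquad0\le r\le R.$$

Fix $\epsilon_1>0$ with $(a+h)\epsilon_1\le a\epsilon/2$.

First let $E$ be radial. If $\mu(E)\le\epsilon_1$, put $r=0$. Otherwise choose $r$ with $\mu(E\setminus B_r)=\epsilon_1$. In the latter case $\int_E\hat w_x\otimes\hat w_x\,dx$ is diagonal, and its $2\ell+1$ entries of degree $\ell$ are at least $C^{-1}\epsilon_1r^{2\ell}$. With $L'=L-C(\epsilon_1)$ we obtain

$$\mathcal J(E)\ge\sum_{\ell\ge0}(2\ell+1)\big(L'-\ell\log(1/r)\big)_+\ge\frac{L'^3}{3\log^2(1/r)}.$$

In both cases, uniformly over radial $E$,

$$\mathcal G(E)\ge\Psi(r)+h\mu(B_r\setminus E)-h\epsilon_1-o(1)\ge F_*+a\big(\mu(E\triangle D)-\epsilon\big)-o(1). \tag{4.11}$$

Now let $K\subset\Omega$ be arbitrary, and fix $N$. The function $\mathcal G$ is rotation invariant and Lipschitz with respect to $|E\triangle E'|$. It is submodular for the same reason as $F_h$.

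Take rotations $O_1,\dots,O_n$ and put $\theta_n=n^{-1}\sum_j1_{O_jK}$. Repeatedly replacing two sets by their union and intersection gives the standard inequality [14]

$$\mathcal G(K)=\frac1n\sum_j\mathcal G(O_jK)\ge\int_0^1\mathcal G(\{\theta_n>t\})\,dt.$$

For independent uniformly distributed rotations, $\theta_n$ converges in $L^1$ to the radial average $\theta$ of $1_K$, almost surely. Thus the inequality holds for $\theta$, whose level sets are radial. Since $D$ is a centred ball,

$$\int_0^1\mu(\{\theta>t\}\triangle D)\,dt=\int|\theta-1_D|\,d\mu=\mu(K\triangle D).$$

Integrating (4.11) over $t$ proves (4.7). □

### 4.5. Convergence of the minimizers

**LEMMA 4.5** *Let $\tau$ be regular. For every $\epsilon>0$ there is $\epsilon'>0$ such that, with probability tending to one, every $S$ with $F_h(S)\le(F_*+\epsilon')N$ satisfies $|S\triangle S_D|\le\epsilon N$.*

*Proof.* We may assume $\epsilon<1$. Take $a$ from Lemma 4.4(b), put $\epsilon'=a\epsilon$, and apply Lemma 4.3 with $\epsilon'$. The law of large numbers applies simultaneously to the finitely many sets $K$ and $K\triangle D$, $K\in\mathcal K$. Using $|S|=|S_K|+|S\setminus S_K|-|S_K\setminus S|$, we obtain

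$$F_*+\epsilon'\ge\frac{F_h(S)}N\ge F_*+a\big(\mu(K\triangle D)-\epsilon\big)+h\frac{|S_K\setminus S|}N-(1+h)\epsilon'-o(1).$$

Hence $\mu(K\triangle D)$ and $|S_K\setminus S|/N$ are at most $C_h\epsilon$ for large $N$. Since $|S\setminus S_K|\le\epsilon N$, the claim follows after rescaling $\epsilon$. □

*Proof of Theorem 4.2.* Apply Theorem 2.2 conditionally on the positions, with $\kappa=(\mathcal E/N)^{1/2}$. Then $\kappa\to0$ and $\mathcal E/\kappa=o(N)$. Both sets $S_\pm$ satisfy $F_h(S_\pm)\le\min F_h+\kappa hN$. By Lemmas 3.1, 4.4(a) and 4.5, $|S_\pm\triangle S_D|/N\to0$ in probability, and hence in mean.

Part (a) now follows from Theorem 2.2(a). For (b), Theorem 2.2(b) and the Cauchy–Schwarz inequality show that the conditional expected number of errors in $S_-$ is at least

$$\min(p,1-p)|S_-|-(CN\mathcal E/\kappa)^{1/2}.$$

Averaging over the positions proves (b). For the last statement, use the classifier from (a) outside $D_\tau$ and the more likely label inside. □

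## 5. On the Separation of Binary Patterns in the Data Space

In [15] the stability of a classification is measured by distances between images of classes. For binary patterns the basic quantity is

$$\rho(b):=\min_{b'\ne b}\|H(b)-H(b')\|.$$

Errors smaller than $\rho(b)/2$ leave the nearest-pattern rule correct at $b$. They therefore do not affect the decision about any class of patterns, linear or not.

### 5.1. Separation distances and exact recovery

**THEOREM 5.1** *Consider the planar model with $\log(1/\eta)=o(\sqrt N)$, and let $\epsilon>0$. With probability tending to one over the positions and currents, (a) and (b) hold.*

*(a) All but a fraction $o(1)$ of the $2^N$ patterns satisfy*

$$\Big|\frac{\log(1/\rho(b))}{\sqrt N}-\tau_*(\log2)\Big|\le\epsilon.$$

*(b) The smallest distance satisfies*

$$\tau_*(\log2)-\epsilon\le\frac{\log(1/\min_b\rho(b))}{\sqrt N}\le\tau_*(\log3)+\epsilon.$$

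*Moreover, if $\delta=e^{-\tau\sqrt N}$ with $\tau>\tau_*(h(p))$, some classifier recovers all $N$ labels with probability tending to one.*

The two constants in (b) differ by the factor $(\log3/\log2)^{1/2}\approx1.26$, and we do not close this gap. The results of Section 4 do not control differences in $o(N)$ cells, so we treat these first.

**LEMMA 5.2** *In the planar model, for every $\tau>0$ there is $\epsilon_0>0$ such that, with probability tending to one, $\|\sum c_i\sigma_iw_i\|>e^{-\tau\sqrt N}$ for all $\sigma\in\{0,\pm1\}^N$ with $1\le|\operatorname{supp}\sigma|\le\epsilon_0N$.*

*Proof.* With probability tending to one, all mutual distances of the $x_i$ are at least $N^{-2}$. By (4.6) we may also assume that every disc of radius $s$ contains at most $N(Cs^2+N^{-1/3})$ of them.

Let $T$ have $k=\theta N\ge2$ elements. We claim that the average of $\log(1/|x_i-x_l|)$ over distinct pairs in $T$ is at most $C\log(2/\theta)$. For $\theta\le N^{-1/4}$ this follows from the bound on the distances. For larger $\theta$ the average is at most

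$$\log\frac1\theta+\int_{N^{-2}}^\theta\frac{2(Cs^2+N^{-1/3})}\theta\,\frac{ds}s\le\log\frac1\theta+C.$$

By averaging, for each $2\le j\le k$ the same bound holds for some subset $T_0\subset T$ with $j$ elements.

The Gram matrix of $(\hat w_{x_i})_{i\in T_0}$ is the real part of the matrix in (4.9), with $\zeta_i=\chi(x_i)$. Taking the real part does not decrease the determinant, by concavity of $\log\det$. Also $[\chi(x),\chi(x')]\ge C^{-1}|x-x'|$ on $\overline\Omega$. Hence the volume of these vectors satisfies

$$\log\operatorname{vol}(T_0)\ge-C_2j^2\log(2/\theta).$$

This also holds for $j=1$, and so for $k=1$. We choose $j=\min\big(k,\lfloor L/(4C_2\log(2/\theta))\rfloor\big)$, which is at least one for large $N$.

Let $\sigma$ have support $T$. Fix the currents outside $T_0$. By Lemma 3.1, the event $\|\sum c_i\sigma_iw_i\|\le\delta$ confines the others to an ellipsoid. Its probability is at most

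$$(C\delta/\eta)^j/\operatorname{vol}(T_0)\le e^{-jL/2}.$$

There are at most $\exp(k\log(2e/\theta))$ vectors $\sigma$ with $k$ nonzero entries. This number is at most $e^{jL/4}$. For $j=k$ this follows from $\log(2eN)\le L/4$. Otherwise

$$\frac{jL}4\ge\frac{\tau^2N}{32C_2\log(2/\theta)}\ge N\theta\log\frac{2e}\theta,$$

provided $\theta\le\epsilon_0(\tau)$. Summing over $k$, the total probability is at most $Ne^{-L/4}$. □

*Proof of Theorem 5.1.* Let $q\in\{2,3\}$ and $\tau>\tau_*(\log q)$, and take $\epsilon_0$ from Lemma 5.2. For $h=\log q$ the core is empty and $F_*=0$. By Lemma 4.5, with probability tending to one,

$$J(U)\ge|U|\log q+\epsilon'N\qquad\text{whenever }|U|>\epsilon_0N.$$

By (2.5) and (2.6) with $t=1$, each $\sigma$ satisfies $\|\sum c_i\sigma_iw_i\|\le\delta$ with probability at most $e^{o(N)-J(U)}$, where $U=U(\operatorname{supp}\sigma)$. There are $e^{o(N)}$ sets $U$. Each supports $3^{|U|}$ vectors $\sigma$, of which $2^{|U|}$ have the form $b'-b$ for a given $b$.

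For $q=3$, the union bound and Lemma 5.2 give $\min_b\rho(b)>\delta$ with probability tending to one. For $q=2$, each fixed $b$ has probability at most $e^{-\epsilon'N+o(N)}$ of lying within $\delta$ of a pattern which differs from it in more than $\epsilon_0N$ cells. Markov's inequality and Lemma 5.2 give $\rho(b)>\delta$ for all but a vanishing fraction of the patterns.

Now let $\tau<\tau_*(\log2)$. By Lemmas 4.1 and 4.4(a), with probability tending to one there is $S$ with $J(S)\le|S|\log2-\epsilon'N$, for a fixed $\epsilon'>0$. Let $s_1,\dots,s_m$ be the singular values of the matrix with columns $v_i$, $i\in S$, padded with zeros. The $2^{|S|}$ vectors $\sum_{i\in S}c_ib_iv_i$ lie in a box with half-sides $2\sqrt Ns_j$. This box is covered by at most

$$\prod_j(1+4Ns_j)\le(5N)^me^{J(S)}$$

cubes of diameter one. For each choice of the labels outside $S$, all but a fraction $e^{-\epsilon'N+o(N)}$ of the patterns share a cube with another pattern. The components of their difference orthogonal to $Y_0$ contribute at most $2\delta$, so $\rho(b)\le3\delta$. This proves (a) and (b).

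Finally let $\tau>\tau_*(h(p))$, and take $\epsilon_0$ from Lemma 5.2 for the parameter $\tau/2$. The classifier of Theorem 4.2(a) makes at most $\epsilon_0N/2$ errors with probability tending to one. Within this Hamming distance of its output, search for $b'$ with $\|P(y-H(b'))\|\le3\sqrt N\delta$. The true pattern qualifies with probability tending to one. Any qualifying $b'$ then differs from it in at most $\epsilon_0N$ cells and satisfies

$$\|H(b')-H(b)\|\le(6\sqrt N+2)\delta<e^{-\tau\sqrt N/2}.$$

Lemma 5.2 gives $b'=b$. □

### 5.2. Comparison with linear discriminants and reconstruction

Fisher's discriminant for cell $i$ uses a linear score $\langle\psi,y\rangle$. So does any linear reconstruction method followed by a linear classification of the reconstructed currents. The following bound covers all such scores, with any regularization.

**LEMMA 5.3** *In the model (2.1), fix $c$ and let $r_i$ be the largest squared correlation between $b_i$ and a linear score. Then $\sum_ir_i\le m+1$. If the labels are replaced by independent Gaussian amplitudes of the same variance, no estimator explains more than the fraction $r_i$ of the variance of the $i$-th amplitude.*

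*Proof.* Put $s_i^2=c_i^2p(1-p)\le1$ and $A=\delta^{-2}\sum s_i^2w_i\otimes w_i$. The covariance of $y$ is $\delta^2(\mathrm{Id}+A)$. By the Cauchy–Schwarz inequality,

$$r_i=\delta^{-2}s_i^2\langle(\mathrm{Id}+A)^{-1}w_i,w_i\rangle.$$

Hence $\sum r_i=\operatorname{tr}A(\mathrm{Id}+A)^{-1}\le m+\sum_{j>m}\lambda_j(A)\le m+1$. For Gaussian amplitudes the conditional mean is affine in $y$, which gives the last claim. □

The maximal value of Fisher's criterion for cell $i$, computed from the exact class means and variances, is $r_i/(2p(1-p)(1-r_i))$. By Lemma 3.1 it tends to zero for all but $o(N)$ cells whenever $\log(1/\delta)=o(N^{1/(d-1)})$.

Linear discrimination and the reconstruction of Gaussian amplitudes thus need $\log(1/\delta)$ of order at least $N$ in the plane and $N^{1/2}$ in space. Optimal classification needs only order $N^{1/2}$ and $N^{1/3}$, respectively.

### 5.3. Examples

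Let $G$ be the unit disc and $\Omega=B_R$. If $|\Omega\cap\{u\ge1\}|=\pi r^2$, symmetrization gives $\int|\nabla u|^2\ge2\pi/\log(1/r)$, with equality for the capacitary potential of $B_r$. Hence

$$F_*=\min_{0\le r\le R}\Big(\frac{\tau^2}{\log(1/r)}-h\frac{r^2}{R^2}\Big),$$

and concentric discs are cores. The minimizing radius is unique and continuous for $\tau\ne\tau_*$. By the proof of Lemma 4.1, all these $\tau$ are regular.

The table gives the results for the disc and the ball, assuming $R\ge e^{-(d-1)/d}$. For $\tau<\tau_*$ the core has radius $\min(R,r)$, where $r>1/e$ solves the stated equation.

| | disc | ball |
|---|---|---|
| noise level | $\exp(-\tau N^{1/2})$ | $\exp(-\tau N^{1/3})$ |
| threshold $\tau_*$ | $\big(h/(2eR^2)\big)^{1/2}$ | $\big(4h/(3e^2R^3)\big)^{1/3}$ |
| equation for $r$ | $r\log(1/r)=\tau R/(2h)^{1/2}$ | $r\log(1/r)=\tau R\,(2/(9h))^{1/3}$ |
| core radius as $\tau\uparrow\tau_*$ | $e^{-1/2}$ | $e^{-2/3}$ |

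For instance, take $p=1/2$ and $R=0.8$ in the plane. For $\tau$ below about $0.263$, the core is the whole device. A classifiable outer ring then grows inwards until $\tau_*\approx0.446$. At that point the core still contains about 57% of the wires, and all of them become classifiable at once. For the ball the corresponding values are $0.326$, $0.625$ and 26%.

## References

[1] G. Alessandrini and A. Scapin. Depth dependent resolution in electrical impedance tomography. *Journal of Inverse and Ill-Posed Problems*, 25:391–402, 2017.

[2] H. W. Alt and L. A. Caffarelli. Existence and regularity for a minimum problem with free boundary. *Journal für die reine und angewandte Mathematik*, 325:105–144, 1981.

[3] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

[4] D. Daners and B. Kawohl. An isoperimetric inequality related to a Bernoulli problem. *Calculus of Variations and Partial Differential Equations*, 39:547–555, 2010.

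[5] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[6] M. Di Cristo and L. Rondi. Examples of exponential instability for inverse inclusion and scattering problems. *Inverse Problems*, 19:685–701, 2003.

[7] S. D. Fisher and C. A. Micchelli. The $n$-width of sets of analytic functions. *Duke Mathematical Journal*, 47:789–801, 1980.

[8] H. Garde and N. Hyvönen. Optimal depth-dependent distinguishability bounds for electrical impedance tomography in arbitrary dimension. *SIAM Journal on Applied Mathematics*, 80:20–43, 2020.

[9] K. H. Hauer, L. Kühn, and R. Potthast. On uniqueness and non-uniqueness for current reconstruction from magnetic fields. *Inverse Problems*, 21:955–967, 2005.

[10] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

[11] H. Koch, A. Rüland, and M. Salo. On instability mechanisms for inverse problems. *Ars Inveniendi Analytica*, Paper No. 7, 2021.

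[12] R. Kretschmann, D. Wachsmuth, and F. Werner. Optimal regularized hypothesis testing in statistical inverse problems. arXiv:2212.12897.

[13] H. W. Levinson and V. A. Markel. Binary discrete Fourier transform and its inversion. arXiv:2011.10130.

[14] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[15] N. Lowery, R. Potthast, M. Vahdati, and W. Holderbaum. On discrimination algorithms for ill-posed problems with an application to magnetic tomography. Preprint MPS-2012-07, University of Reading, 2012.

[16] N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems*, 17:1435–1444, 2001.

[17] A. S. Motahari and A. K. Khandani. To decode the interference or to consider it as noise. arXiv:0711.3176.

[18] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani. Real interference alignment: exploiting the potential of single antenna systems. *IEEE Transactions on Information Theory*, 60:4799–4810, 2014.

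[19] G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

[20] L. Rondi. A remark on a paper by Alessandrini and Vessella. *Advances in Applied Mathematics*, 36:67–69, 2006.

[21] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[22] P. Sarangi, R. Hattori, T. Komiyama, and P. Pal. Super-resolution with binary priors: theory and algorithms. arXiv:2301.01724.

[23] M. Tsuji. *Potential Theory in Modern Function Theory*. Maruzen, 1959.
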